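# Strong Convergence to Common Solutions of Variational Inequalities and a Fixed-Point Problem via a Memoryless Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strongly convergent methods for monotone problems in Hilbert space usually keep an anchor point, follow a schedule of parameters, or both. We show that neither is needed. For every maximal monotone operator with a zero, a step of fixed length in the uphill direction, followed by one proximal step, defines an autonomous iteration that converges strongly to a zero. If the uphill length is a positive continuous monotone function of the residual norm, strong convergence for all such operators holds exactly when this function has a finite positive limit at zero. We also give an explicit version for the common solutions, assumed to exist, of a monotone Lipschitz variational inequality, a general system of variational inequalities with inverse strongly monotone mappings in the usual parameter range, and the fixed-point problem of a strict pseudocontraction. It iterates a single mapping, each value of which is computed by a finite, but not uniformly bounded, number of extragradient steps.

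## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_C$ is the metric projection onto it. Three problems are considered together. The first is to find a point of $\mathrm{Fix}(S)$, the fixed-point set of a mapping $S:C\to C$. The second, for $A:C\to H$, is to find $x^*\in C$ with

$$\langle Ax^*,x-x^*\rangle\ge0,\quad\forall x\in C. \tag{1.1}$$

Its solutions form the set $\mathrm{VI}(A,C)$. The third, for $B_1,B_2:C\to H$ and $\mu_1,\mu_2>0$, is the general system of variational inequalities in the unknowns $x^*,y^*\in C$:

$$\begin{aligned}\langle\mu_1B_1y^*+x^*-y^*,x-x^*\rangle&\ge0,\quad\forall x\in C,\\ \langle\mu_2B_2x^*+y^*-x^*,x-y^*\rangle&\ge0,\quad\forall x\in C.\end{aligned}\tag{1.2}$$

Ceng, Wang, and Yao reduced (1.2) to a fixed-point problem.

**Lemma CWY** (see [1]). *Put $G=P_C(I-\mu_1B_1)P_C(I-\mu_2B_2)$. A pair $(x^*,y^*)$ solves (1.2) exactly when $x^*=Gx^*$ and $y^*=P_C(x^*-\mu_2B_2x^*)$.*

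We write $\Gamma=\mathrm{Fix}(G)$ and $\Omega=\mathrm{Fix}(S)\cap\Gamma\cap\mathrm{VI}(A,C)$. Following Yao, Liou, and Kang [2], Ceng, Guu, and Yao approximated a point of $\Omega$ without assuming that $C$ is bounded.

**Theorem CGY** (see [3, Theorem 3.1]). *Suppose that $A$ is inverse strongly monotone, $B_i$ is $\beta_i$-inverse strongly monotone with $0<\mu_i<2\beta_i$, $S$ is strictly pseudocontractive, and $\Omega\ne\emptyset$. Let $Q:C\to C$ be a contraction with constant below $1/2$, let $x_0\in C$, and set*

$$\begin{aligned}y_n&=\alpha_nQx_n+(1-\alpha_n)GP_C(x_n-\lambda_nAx_n),\\ x_{n+1}&=(1-\gamma_n-\delta_n)x_n+\gamma_ny_n+\delta_nSy_n.\end{aligned}\tag{1.3}$$

*Under the five parameter conditions listed in [3], among them $\alpha_n\to0$ and $\sum\alpha_n=\infty$, the sequence $\{x_n\}$ converges strongly to the point $\bar x=P_\Omega Q\bar x$.*

The term $\alpha_nQx_n$ is there to force convergence in norm. Without such a device, norm convergence can fail for Mann's iteration [4], gradient flows [5], the proximal point method [6], and alternating projections [7]. Recent examples show the same for Cesàro means and for FISTA [8, 9].

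The standard remedies refer at every step to something supplied from outside the problem. This is an anchor point in [10], a contraction in [11], the initial point in [12, 13], and the origin in [14]. Halpern's iteration can be rewritten without a visible anchor, but it then uses earlier iterates and the iteration number [15]. It is therefore natural to ask whether strong convergence requires any stored information at all.

Call a method *memoryless* if it has the form $y_{n+1}=\Phi(y_n)$ in $H$, where $\Phi$ is built from the data of the problem, does not depend on $n$ or $y_0$, and is transformed along with the data under rigid motions of $H$. The last requirement prevents the origin from serving as an anchor. To exclude the choice $\Phi=P_\Omega$, each value of $\Phi$ must be obtained from finitely many evaluations of the given mappings or of their resolvents.

We construct memoryless methods that converge strongly. The basic one concerns a maximal monotone operator $T$. Fix $r>0$. Given $0\ne v_n\in Tx_n$, define

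$$u_n=x_n+r\frac{v_n}{\|v_n\|},\qquad \lambda_n=\frac{2r}{\|v_n\|},\qquad x_{n+1}=(I+\lambda_nT)^{-1}u_n,\qquad v_{n+1}=\frac{u_n-x_{n+1}}{\lambda_n}.\tag{1.4}$$

If $T$ is single-valued, the state is $x_n$ alone. In general it is the vector $x_n+v_n$, which determines $x_n$ and $v_n$. For $T=\nabla f$, the method climbs a distance $r$ and then takes a proximal step. Our results are as follows.

(i) Iteration (1.4) converges strongly whenever $T$ has a zero. Every zero is Lyapunov stable, and the square variation of the trajectory has an explicit bound (Theorem 3.1 and Corollary 3.4).

(ii) A memoryless extragradient method solves the problem of Theorem CGY with no contraction $Q$ and no control sequences. The mapping $A$ need only be monotone and Lipschitz continuous (Theorem 3.2).

(iii) Suppose that $r$ is replaced by $\varphi(\|v_n\|)$, with $\varphi$ positive, continuous, and monotone. Then strong convergence on all solvable problems is equivalent to $0<\varphi(0+)<\infty$ (Theorem 3.3).

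(iv) The same argument proves strong convergence for a regularized Newton method on solvable convex $C^2$ problems, and for the corresponding flow on solvable smooth monotone equations (Corollary 3.5 and Proposition 3.6).

To our knowledge, no memoryless method was previously known to converge strongly on all solvable monotone problems. There are two costs. The limit is not prescribed in advance, as it is in Theorem CGY. Also, the number of evaluations in one step of the explicit method may grow as the residual decreases. We do not know whether a bounded number of evaluations per step can suffice.

Several ingredients come from earlier work. The closest is that of Attouch and Svaiter [16] on the regularized Newton flow $\mu\dot x+\dot v+v=0$, $v\in Tx$. When $\mu$ is a multiple of $e^{-t}$, its trajectories are Tikhonov paths. Attouch, Redont, and Svaiter [17] obtained weak convergence with $\mu$ chosen as a function of the residual. Iteration (1.4) is a discretization with $\mu$ proportional to $\|v\|$, a choice used for Newton's method in [18, 19]. Our finite-length estimate adapts Moreau's argument for fixed-point sets with interior [20], and Lemma 2.1 is a variant of the estimate underlying the methods of [12, 13]. Stored anchors that move appear in [21], and a normalized uphill step is used for a different purpose in [22].

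## 2. Preliminaries

For $v\neq0$ we write $\hat v=v/\|v\|$. A mapping $B:C\to H$ is *$\beta$-inverse strongly monotone* if

$$\langle Bx-By,x-y\rangle\ge\beta\|Bx-By\|^2,\quad\forall x,y\in C.$$

Such a mapping is $1/\beta$-Lipschitz, and $I-\mu B$ is nonexpansive for $0<\mu\le2\beta$. For $0\le k<1$, a mapping $S$ is *$k$-strictly pseudocontractive* if $I-S$ is $(1-k)/2$-inverse strongly monotone. The case $k=0$ gives the nonexpansive mappings.

A set-valued operator $T$ is *monotone* if $\langle v-v',x-x'\rangle\ge0$ for all $(x,v),(x',v')$ in its graph $\mathrm{Gph}(T)$. It is *maximal monotone* if it has no proper monotone extension.

We use the following standard facts [23]. Every monotone operator has a maximal monotone extension. If $T$ is maximal monotone and $\lambda>0$, then $J_\lambda=(I+\lambda T)^{-1}$ is single-valued and defined on $H$, and both $J_\lambda$ and $I-J_\lambda$ are nonexpansive. The set $T^{-1}0$ is closed and convex. If $v_n\in Tx_n$, $x_n\rightharpoonup x$, and $v_n\to0$, then $0\in Tx$. Finally, if $F:C\to H$ is monotone and Lipschitz continuous and $N_C$ is the normal cone operator of $C$, then $F+N_C$ is maximal monotone [24], with zero set $\mathrm{VI}(F,C)$.

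The first lemma shows that $x$ depends uniformly continuously on the uphill point $x+r\hat v$, however small $v$ may be.

**Lemma 2.1.** *Let $T$ be monotone, $r>0$, $0\ne v\in Tx$, and $0\ne v'\in Tx'$. Put $u=x+r\hat v$ and $u'=x'+r\hat v'$. Then*

$$\|x-x'\|^2\le\|u-u'\|^2+2r\|u-u'\|.\tag{2.1}$$

*Moreover, for every $z\in T^{-1}0$,*

$$\langle\hat v,u-z\rangle\ge r,\qquad\|u-z\|^2\ge\|x-z\|^2+r^2.\tag{2.2}$$

*Proof.* The numbers $\langle v,x-x'\rangle$ and $\langle v',x'-x\rangle$ have a nonnegative sum. By symmetry, assume that the first is nonnegative. Then

$$\|x-x'\|^2+r^2\le\|x-x'+r\hat v\|^2=\|u-x'\|^2\le(\|u-u'\|+r)^2,$$

which is (2.1). Both parts of (2.2) follow from $\langle v,x-z\rangle\ge0$. ∎

**Lemma 2.2.** *Let $T$ be maximal monotone, $v\in Tx$, $v'\in Tx'$, and $\lambda\|v\|>r>0$. If $x'+\lambda v'=x+r\hat v+\xi$, then*

$$r-\|\xi\|\le\lambda\|v'\|\le\lambda\|v\|+\|\xi\|.$$

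*Proof.* Since $\lambda v'=(I-J_\lambda)(x+r\hat v+\xi)$ and $I-J_\lambda$ is nonexpansive, it suffices to treat $\xi=0$. Put $d=x-x'$, so that $\lambda v'=r\hat v+d$. By monotonicity,

$$0\le\lambda\langle v-v',d\rangle=(\lambda\|v\|-r)\langle\hat v,d\rangle-\|d\|^2.$$

Hence $\langle\hat v,d\rangle\ge0$ and $\|d\|\le\lambda\|v\|-r$. These give the lower and the upper bound, respectively. ∎

**Lemma 2.3.** *Let $A:C\to H$ be monotone and $L_A$-Lipschitz. Let $B_i:C\to H$ be $\beta_i$-inverse strongly monotone with $0<\mu_i\le2\beta_i$ for $i=1,2$, and let $S:C\to C$ be $k$-strictly pseudocontractive. Assume that $\Omega\neq\emptyset$. Then*

$$F=A+(I-G)+(I-S)$$

*is monotone and Lipschitz with constant $L=L_A+2+2/(1-k)$, and $\mathrm{VI}(F,C)=\Omega$.*

*Proof.* The mapping $G$ is nonexpansive, which gives the first two assertions. The inclusion $\Omega\subset\mathrm{VI}(F,C)$ is clear. Let $x\in\mathrm{VI}(F,C)$ and $z\in\Omega$. Since $\langle Ax,x-z\rangle\ge\langle Az,x-z\rangle\ge0$, we have

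$$0\ge\langle Fx,x-z\rangle\ge\tfrac12\|x-Gx\|^2+\tfrac{1-k}2\|x-Sx\|^2.$$

Thus $x=Gx=Sx$. Then $Fx=Ax$, so $x\in\mathrm{VI}(A,C)$ as well. ∎

Next we record the known linear rate of Korpelevich's method [25] in the form that we need.

**Lemma 2.4.** *Let $E:C\to H$ be $M$-Lipschitz, where $M\ge1$, and let $E-I$ be monotone. Let $p^*\in\mathrm{VI}(E,C)$, $p_0\in C$, and*

$$q_j=P_C\Big(p_j-\frac{Ep_j}{2M}\Big),\qquad p_{j+1}=P_C\Big(p_j-\frac{Eq_j}{2M}\Big).\tag{2.3}$$

*Then $\|p_j-q_j\|\le2\exp(-j/(6M))\|p_0-p^*\|$ for all $j\geq0$.*

*Proof.* The projection inequality for $p_{j+1}$ gives

$$\begin{aligned}\|p_{j+1}-p^*\|^2\le{}&\|p_j-p^*\|^2-\|p_j-q_j\|^2-\|p_{j+1}-q_j\|^2\\&+2\Big\langle p_j-\frac{Eq_j}{2M}-q_j,\,p_{j+1}-q_j\Big\rangle-\frac1M\langle Eq_j,q_j-p^*\rangle.\end{aligned}$$

By the projection inequality for $q_j$, the first term on the second line is at most

$$\frac1M\langle Ep_j-Eq_j,p_{j+1}-q_j\rangle\le\tfrac14\|p_j-q_j\|^2+\|p_{j+1}-q_j\|^2.$$

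Also $\langle Eq_j,q_j-p^*\rangle\ge\|q_j-p^*\|^2$. Therefore

$$\|p_{j+1}-p^*\|^2\le\|p_j-p^*\|^2-\tfrac34\|p_j-q_j\|^2-\tfrac1M\|q_j-p^*\|^2\le\Big(1-\frac3{8M}\Big)\|p_j-p^*\|^2.$$

The first inequality also gives $\|p_j-q_j\|\le2\|p_j-p^*\|$, and the claim follows. ∎

The last lemma explains why a step against the descent direction is needed. Its construction uses the slowly turning trajectories of Baillon [5] and Hundal [7]. Let $e_1,e_2,\dots$ be the standard basis of $\ell^2$, and put $x_0=e_1-e_2$. Let $\mathcal F$ be the set of convex functions on $\ell^2$ with Lipschitz gradient such that $f(0)=\min f=0$ and $\nabla f(x_0)\ne0$. The distance between $f,g\in\mathcal F$ is the Lipschitz constant of $\nabla f-\nabla g$.

**Lemma 2.5.** *Let $w_n:\mathcal F\to\ell^2$, $n\geq0$, be continuous mappings. Suppose that, for every $f\in\mathcal F$,*

(a) *$w_0(f)-x_0$ is a nonnegative multiple of $\nabla f(x_0)$;*

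(b) *each $w_n(f)-w_{n+1}(f)$ is a nonnegative linear combination of values of $\nabla f$;*

(c) *$\nabla f(w_n(f))\to0$.*

*Then some $f\in\mathcal F$ has $0$ as its only minimizer and satisfies $\limsup\|w_n(f)\|>0$.*

*Proof.* For a closed convex cone $K$, recall that

$$\|P_Kx\|=\max\{\langle x,z\rangle:z\in K,\ \|z\|\le1\}.\tag{2.4}$$

For $i\ge1$ and $0\le\theta\le\pi/2$, let $K(i,\theta)$ be the cone of nonnegative sequences $(t_1,t_2,\dots)\in\ell^2$ with

$$t_1=\dots=t_{i-1}=0,\qquad t_i\sin\theta\le t_{i+1}\cos\theta.$$

These cones decrease in $\theta$, and $K(i,\pi/2)=K(i+1,0)$. For each $i$, divide $[0,\pi/2]$ into $2^i$ equal parts. Listing the resulting cones in order gives $K_0\supset K_1\supset\cdots$ with $\bigcap K_j=\{0\}$. The angular increments $\delta_j\le\pi/4$ satisfy $\sum\delta_j^2<\infty$. A plane rotation through an angle at most $\delta_j$ takes any given point of $K_j$ into $K_{j+1}$. Hence, by (2.4),

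$$\|P_{K_{j+1}}x\|\ge\|x\|\cos\delta_j,\quad\forall x\in K_j.\tag{2.5}$$

Put $c_0=1/2$ and $c_{j+1}=c_j\cos\delta_j$. Then $c=\lim c_j>0$.

We choose inductively $\epsilon_j\in(0,2^{-j}]$ and $n_0<n_1<\cdots$ such that the functions $f_j=\frac12\sum_{i\le j}\epsilon_i\,\mathrm{dist}^2(\cdot,K_i)\in\mathcal F$ satisfy

$$\|P_{K_j}w_{n_j}(f_j)\|>c_j.\tag{2.6}$$

Take $\epsilon_0=1$ and $n_0=0$. By (a), $P_{K_0}w_0(f_0)=e_1$, so (2.6) holds for $j=0$.

Assume (2.6) for some $j$. Every value of $\nabla f_j=\sum_{i\le j}\epsilon_i(I-P_{K_i})$ has nonpositive inner product with every point of $K_j$. By (b) and (2.4), $\|P_{K_j}w_n(f_j)\|$ is nondecreasing in $n$. Convexity gives

$$\tfrac12\epsilon_j\,\mathrm{dist}^2(x,K_j)\le f_j(x)\le\|\nabla f_j(x)\|\,\mathrm{dist}(x,K_j),$$

so $\mathrm{dist}(w_n(f_j),K_j)\to0$ by (c). By (2.5), there is $n_{j+1}>n_j$ with $\|P_{K_{j+1}}w_{n_{j+1}}(f_j)\|>c_{j+1}$. By continuity, we can take $\epsilon_{j+1}$ so small that this inequality also holds for $f_{j+1}$, and that

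$$\|w_n(f_{j+1})-w_n(f_j)\|\le2^{-j-2}c,\quad\forall n\le n_j.$$

This completes the induction.

The functions $f_j$ converge in $\mathcal F$ to a function $f$ whose set of minimizers is $\bigcap K_j=\{0\}$. By continuity, $\|w_{n_j}(f)-w_{n_j}(f_j)\|\le c/2$. Hence $\|w_{n_j}(f)\|\ge c/2$ for all $j$. ∎

## 3. Main Results

The proofs follow the uphill points $u_n$ rather than the iterates. These points are never stored, yet in (1.4) each move of $u_n$ lowers its squared distance to a solution by at least $2r$ times the length of the move. Their path therefore has finite length, and Lemma 2.1 transfers convergence to $x_n$. We allow errors and varying lengths, since both are needed later.

**Theorem 3.1.** *Let $T$ be maximal monotone with $Z=T^{-1}0\ne\emptyset$. Suppose that $0\ne v_n\in Tx_n$ and*

$$u_n=x_n+r_n\hat v_n,\qquad x_{n+1}+\lambda_nv_{n+1}=u_n+\xi_n,\quad\forall n\ge0,\tag{3.1}$$

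*where*

(i) *$r_*=\inf r_n>0$ and $\sum|r_{n+1}-r_n|<\infty$;*

(ii) *$\lambda_n\|v_n\|>r_n$ for all $n$;*

(iii) *$\sum\|\xi_n\|<\infty$.*

*Then $\sum\|u_{n+1}-u_n\|<\infty$, and $\{x_n\}$ converges strongly. If moreover $\lambda_n\|v_n\|\ge2r_n$ for all $n$, then $\|v_n\|=O(2^{-n})$ and $\lim x_n=P_Z(\lim u_n)$.*

*Proof.* Fix $z\in Z$, and put

$$\rho_n=\lambda_n\|v_{n+1}\|,\qquad\sigma_n=\max\{\rho_n-r_n,0\},\qquad\eta_n=2\|\xi_n\|+|r_{n+1}-r_n|.$$

*Step 1. Up to summable errors, $u_n$ moves in the direction $-\hat v_{n+1}$.*

From (3.1),

$$u_{n+1}=u_n+\xi_n-(\rho_n-r_{n+1})\hat v_{n+1}.\tag{3.2}$$

Lemma 2.2 gives $\rho_n\ge r_n-\|\xi_n\|$. Hence

$$u_{n+1}=u_n+\zeta_n-\sigma_n\hat v_{n+1},\qquad\|\zeta_n\|\le\eta_n,\tag{3.3}$$

and $\sum\eta_n<\infty$ by (i) and (iii).

*Step 2. The path $\{u_n\}$ has finite length.*

By (3.3) and (2.2),

$$(\|u_n-z\|+\eta_n)^2\ge\|u_{n+1}-z+\sigma_n\hat v_{n+1}\|^2\ge\|u_{n+1}-z\|^2+2r_*\sigma_n.$$

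Set $D_n=\|u_n-z\|+\sum_{j\ge n}\eta_j$. Since $(a+t)^2-(b+t)^2\ge a^2-b^2$ whenever $a\ge b\geq0$ and $t\ge0$, we obtain $D_n^2-D_{n+1}^2\ge2r_*\sigma_n$. Also $D_n\ge r_*$ by (2.2). Thus $\{D_n\}$ is nonincreasing, and

$$\|u_n-z\|\le D_0,\qquad\sum_{n=0}^\infty\sigma_n\le\frac{D_0^2-r_*^2}{2r_*}.\tag{3.4}$$

By (3.3), $\sum\|u_{n+1}-u_n\|<\infty$. Let $\bar u=\lim u_n$.

*Step 3. The sequence $\{x_n\}$ converges strongly.*

By (i), $r_n\to r>0$. Therefore $x_n+r\hat v_n=u_n+(r-r_n)\hat v_n\to\bar u$. Inequality (2.1) now shows that $\{x_n\}$ is a Cauchy sequence. Let $\bar x$ be its limit.

*Step 4. Identification of the limit.*

Suppose that $\lambda_n\|v_n\|\ge2r_n$ for all $n$. Then

$$\|v_{n+1}\|=\frac{\rho_n}{\lambda_n}\le\frac{r_n+\sigma_n}{2r_n}\|v_n\|\le\tfrac12\exp(\sigma_n/r_*)\|v_n\|.\tag{3.5}$$

Together with (3.4), this gives $\|v_n\|=O(2^{-n})$, so $\bar x\in Z$. Finally, $\|\bar u-\bar x\|=r$, while $\mathrm{dist}(\bar u,Z)\ge r$ by (2.2). Hence $\bar x=P_Z\bar u$. ∎

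We return to the three problems of Section 1. Let $F$ and $L$ be as in Lemma 2.3, and fix any $r>0$. As the residual we use Robinson's normal map [26],

$$V(y)=F(P_Cy)+y-P_Cy\in(F+N_C)(P_Cy),\qquad y\in H.$$

Define $\Phi:H\to H$ as follows. If $V(y)=0$, put $\Phi(y)=y$. Otherwise let $x=P_Cy$, $s=\|V(y)\|$, and $u=x+rV(y)/s$. Start with $\lambda=4r/s$.

1. Put $Ep=\lambda Fp+p-u$ and $M=1+\lambda L$. Run the extragradient steps (2.3) from $p_0=x$ until
$$3M\|p_j-q_j\|\le\tfrac r2\min\{1,s\}.\tag{3.6}$$
2. Put $\nu=\lambda^{-1}\big(2M(p_j-q_j)-Ep_j\big)$.
3. If $\|Fq_j+\nu\|\le s/2$, put $\Phi(y)=q_j+\nu$. Otherwise double $\lambda$ and return to 1.

Nothing is carried from one application of $\Phi$ to the next, and the formulas respect rigid motions. Thus $y_{n+1}=\Phi(y_n)$ is a memoryless method.

**Theorem 3.2.** *Let $A$, $B_1$, $B_2$, $S$ satisfy the assumptions of Lemma 2.3, including $\Omega\ne\emptyset$. Then each value of $\Phi$ is computed in finitely many steps. For arbitrary $y_0\in H$, let*

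$$y_{n+1}=\Phi(y_n),\qquad x_n=P_Cy_n.$$

*Then $\{x_n\}$ converges strongly to a point $\bar x\in\Omega$, and $(\bar x,P_C(\bar x-\mu_2B_2\bar x))$ solves (1.2).*

*For $0<\varepsilon\le1/2$, an iterate with $\|V(y_n)\|\le\varepsilon$ is reached after $O(\varepsilon^{-1}\log\varepsilon^{-1})$ evaluations of $A,B_1,B_2,S,P_C$ in total. The implied constant depends only on $L$, $r$, $\|V(y_0)\|$, and $\mathrm{dist}(x_0,\Omega)$.*

*Proof.* Let $T=F+N_C$. It is maximal monotone, and $T^{-1}0=\Omega$ by Lemma 2.3. Put $z=P_\Omega x_0$. We may assume that $V(y_0)\ne0$.

*Step 1. Each trial value of $\lambda$ produces an inexact proximal step.*

Consider a point $y$ with $V(y)\neq0$. The solution of $\mathrm{VI}(E,C)$ is $p^*=J_\lambda u$. Since $I-J_\lambda$ is nonexpansive and vanishes at $z$, (2.2) gives

$$\|x-p^*\|\le r+\|u-J_\lambda u\|\le2\|u-z\|.$$

By Lemma 2.4, test (3.6) is passed as soon as

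$$j\ge6M\log\frac{24M\|u-z\|}{r\min\{1,s\}}.\tag{3.7}$$

The definition of $q_j$ shows that $\nu\in N_Cq_j$. Hence $w=Fq_j+\nu\in Tq_j$, $P_C(q_j+\nu)=q_j$, and $V(q_j+\nu)=w$. Moreover,

$$\xi:=q_j+\lambda w-u=Eq_j-Ep_j+2M(p_j-q_j),\qquad\|\xi\|\le\tfrac r2\min\{1,s\}.\tag{3.8}$$

Lemma 2.2 gives $\lambda\|w\|\ge r/2$, so $w\ne0$.

*Step 2. The doubling stops.*

Since $\langle w,q_j-z\rangle\ge0$, we have

$$\lambda\|w\|\le\|q_j-z+\lambda w\|=\|u+\xi-z\|\le\tfrac32\|u-z\|.$$

Thus $\|w\|\le s/2$ once $\lambda\ge3\|u-z\|/s$. As $r\le\|u-z\|$, every trial value satisfies

$$4r/s\le\lambda\le6\|u-z\|/s.\tag{3.9}$$

*Step 3. The sequence $\{x_n\}$ converges strongly to a point of $\Omega$.*

Put $v_n=V(y_n)$ and $s_n=\|v_n\|$. By Steps 1 and 2, $0<s_{n+1}\le s_n/2$. By (3.8), relation (3.1) holds with $r_n=r$, $\lambda_ns_n\ge4r$, and $\sum\|\xi_n\|\le rs_0$. Theorem 3.1 gives $x_n\to\bar x\in\Omega$, and Lemma CWY gives the solution of (1.2).

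*Step 4. The number of evaluations.*

By (3.4), $\|u_n-z\|\le D:=\|x_0-z\|+r+2rs_0$. By (3.9), the computation of $\Phi(y_n)$ uses at most $\log_2(6D/r)$ trials, each with $M\le(s_0+6LD)/s_n$. By (3.7), it therefore needs $O(s_n^{-1}\log(2+s_n^{-1}))$ evaluations. Since $s_{n+1}\le s_n/2$, the sum of $s_n^{-1}$ over all $n$ with $s_n>\varepsilon$ is at most $2/\varepsilon$. The stated bound follows. ∎

The uphill step in (1.4) does not shrink near a solution. The next theorem shows that this feature is essential, and that the step cannot grow without bound either.

**Theorem 3.3.** *Let $\varphi:(0,\infty)\to(0,\infty)$ be continuous and either nondecreasing or nonincreasing. Consider (1.4) with $r$ replaced at step $n$ by $r_n=\varphi(\|v_n\|)$, for maximal monotone operators $T$ with a zero and initial pairs $0\neq v_0\in Tx_0$.*

(i) *If $0<\varphi(0+)<\infty$, then $\{x_n\}$ always converges strongly to a zero of $T$.*

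(ii) *If $\varphi(0+)=0$, then $\{x_n\}$ always converges weakly to a zero of $T$. Strong convergence fails for some initial point and some $T=\nabla f$, where $f$ is convex on $\ell^2$ with Lipschitz gradient.*

(iii) *If $\varphi(0+)=\infty$, then $\|x_n\|\to\infty$ for some $T$ on $\ell^2$ and some initial pair.*

*Proof.* By Lemma 2.2, $\|v_n\|/2\le\|v_{n+1}\|\le\|v_n\|$. Thus the iteration is well defined, and $\{r_n\}$ is monotone.

*Step 1. Proof of (i).*

The numbers $r_n$ lie between $\varphi(\|v_0\|)$ and $\varphi(0+)$, so Theorem 3.1 applies.

*Step 2. Proof of (ii).*

Here $\{r_n\}$ is nonincreasing. If its limit were positive, Theorem 3.1 would give $v_n\to0$ and hence $r_n\to0$, a contradiction. So $r_n\to0$, which implies $v_n\to0$ and $u_n-x_n\to0$. By (3.2) and Lemma 2.2,

$$u_{n+1}=u_n-(\rho_n-r_{n+1})\hat v_{n+1},\qquad\rho_n\ge r_n\ge r_{n+1}.\tag{3.10}$$

By (2.2), $\|u_n-z\|$ is nonincreasing for every zero $z$. All weak cluster points of $\{u_n\}$ are zeros, so Opial's lemma [23, Lemma 2.47] gives weak convergence of $\{u_n\}$ and $\{x_n\}$ to a zero.

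Now take $T=\nabla f$ with $f\in\mathcal F$, and start from $x_0=e_1-e_2$. The points $w_n(f)=u_n$ satisfy (a)–(c) of Lemma 2.5, by (3.10) and the limits just proved. To check continuity, suppose that $x+\lambda\nabla f(x)=u$ and $x'+\lambda'\nabla g(x')=u'$. Nonexpansiveness of the resolvent of $\lambda'\nabla g$ gives

$$\|x-x'\|\le\|u-u'\|+\|\lambda'\nabla g(x)-\lambda\nabla f(x)\|.$$

Since $\varphi$ is continuous and no $v_n$ vanishes, induction shows that $x_n$, $v_n$, and $u_n$ depend continuously on $f$. Lemma 2.5 now supplies an $f$ with $x_n\rightharpoonup0$ and $\limsup\|x_n\|>0$.

*Step 3. Construction of a trajectory for (iii).*

In this step and the next, $e_0,e_1,\dots$ is any orthonormal sequence in $\ell^2$. Put $h_j=2^{-j}$, $p_1=0$, $a_1=e_0$, and $t_1=1$. For a unit vector $a$, the transition $(p,sa)\mapsto(p,sa/2)$ satisfies the equation $x_{n+1}+\lambda_nv_{n+1}=u_n$ of the iteration.

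Starting from $(p_j,t_ja_j)$, repeat this transition until a pair $(p_j,s_ja_j)$ is reached with

$$R_j:=\varphi(s_j)\ge4^j\qquad\text{and, if }j\ge2,\qquad 2(j+1)s_j\le h_js_{j-1}.\tag{3.11}$$

Then put $b_j=(R_j+h_j)a_j-e_j$ and

$$p_{j+1}=p_j+e_j-h_ja_j,\qquad a_{j+1}=\hat b_j,\qquad t_{j+1}=\frac{s_j\|b_j\|}{2R_j}\le s_j.$$

Since $p_{j+1}+b_j=p_j+R_ja_j$, the transition $(p_j,s_ja_j)\mapsto(p_{j+1},t_{j+1}a_{j+1})$ also satisfies the equation of the iteration. Note that $\|p_j\|\ge\sqrt{j-1}-1\to\infty$.

*Step 4. The trajectory lies in the graph of a monotone operator with a zero.*

We have $a_j\in\mathrm{span}(e_0,\dots,e_{j-1})$. Put $\gamma_i=(R_i+h_i)/\|b_i\|$, so that $1-1/(2R_i^2)\le\gamma_i<1$. Then

$$\langle a,a_{i+1}\rangle=\gamma_i\langle a,a_i\rangle,\quad\forall a\in\mathrm{span}(e_0,\dots,e_{i-1}).$$

Consequently $\langle a_i,a_j\rangle>0$ for all $i,j$, $\langle a_j,e_0\rangle\ge1/2$, and $\langle a_j,e_i\rangle\ge-4^{-i}$ for $1\le i<j$. In particular, for $j<l$,

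$$\langle a_j,p_j-p_l\rangle=\sum_{i=j}^{l-1}h_i\langle a_j,a_i\rangle\ge h_j.$$

The residuals attached to $p_j$ are positive multiples of $a_j$ with norms in $[s_j,t_j]$. To prove monotonicity it therefore suffices to show that

$$t_l\,|\langle a_l,p_j-p_l\rangle|\le s_jh_j,\qquad j<l.$$

For $l=j+1$, the left side equals $s_j(R_jh_j+h_j^2+1)/(2R_j)$. This is at most $s_jh_j$, because $R_jh_j\ge2$. For $l\ge j+2$, we have $\|p_j-p_l\|\le2l$, and (3.11) bounds the left side by $2ls_{l-1}\le h_{l-1}s_{l-2}\le h_js_j$.

Finally, for $z=-4e_0$,

$$\langle a_j,p_j-z\rangle\ge2-\sum_{i\geq1}(4^{-i}+2^{-i})>0.$$

So the pair $(z,0)$ can be added without losing monotonicity. Let $T$ be a maximal monotone extension of the resulting set. Its resolvents are single-valued, so the iteration started at $(0,e_0)$ follows the constructed trajectory. ∎

We conclude with quantitative bounds for (1.4) and two methods of Newton type.

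**Corollary 3.4.** *Let $T$ be maximal monotone, $z\in T^{-1}0$, and $0\ne v_0\in Tx_0$. Put $\Lambda=\|x_0-z\|+\|x_0-z\|^2/(2r)$. Then (1.4) converges strongly to a zero of $T$, and*

(i) *$2^{-n}\|v_0\|\le\|v_n\|\le2^{-n}\exp(\Lambda/r)\|v_0\|$;*

(ii) *$\|x_m-z\|^2\le\|x_n-z\|^2+2r\|x_n-z\|$ for all $m\ge n$;*

(iii) *$\sum_j\|x_{n_{j+1}}-x_{n_j}\|^2\le\Lambda^2+2r\Lambda$ for all $n_0<n_1<\cdots$.*

*Proof.* In Theorem 3.1 we have $\eta_n=0$ and $D_0\le\|x_0-z\|+r$. Hence $\sum\|u_{n+1}-u_n\|=\sum\sigma_n\le\Lambda$. Part (i) follows from Lemma 2.2 and (3.5), and part (iii) follows from (2.1). For (ii), inequality (2.2) and the monotonicity of $\{D_n\}$ give

$$\|x_m-z\|^2+r^2\le\|u_m-z\|^2\le\|u_n-z\|^2\le(\|x_n-z\|+r)^2.\qquad∎$$

The geometric rate in (i) counts resolvents whose parameters grow geometrically. It does not count evaluations of $T$.

**Corollary 3.5.** *Let $f:H\to\mathbb R$ be convex and twice continuously Fréchet differentiable, with a minimizer. Fix $r>0$ and $x_0\in H$. As long as $v_n=\nabla f(x_n)\ne0$, put*

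$$d_n=-\Big(\nabla^2f(x_n)+\frac{\|v_n\|}{r}I\Big)^{-1}v_n,\qquad x_{n+1}=x_n+t_nd_n,$$

*where $t_n$ is the first $t\in\{1,\frac12,\frac14,\dots\}$ satisfying*

$$\Big\|td_n+\frac r{\|v_n\|}\big((1+t)\nabla f(x_n+td_n)-v_n\big)\Big\|\le f(x_n)-f(x_n+td_n).\tag{3.12}$$

*Then $\{x_n\}$ either terminates at a minimizer or converges strongly to one.*

*Proof.* The direction $d(x)$ is continuous wherever $\nabla f(x)\ne0$. Let $p$ be such a point, and consider (3.12) at a general point $x$, divided by $t$. As $(x,t)\to(p,0+)$, its left side tends to

$$\Big\|d(p)+\frac r{\|\nabla f(p)\|}\big(\nabla f(p)+\nabla^2f(p)d(p)\big)\Big\|=0,$$

and its right side tends to $-\langle\nabla f(p),d(p)\rangle>0$. Thus the line search terminates, and its result is bounded away from zero near $p$.

Suppose that the sequence is infinite. Then (3.1) holds for $T=\nabla f$ with $r_n=r$ and $\lambda_n=(1+t_n)r/\|v_n\|$, and $\|\xi_n\|$ is the left side of (3.12). Hence $\sum\|\xi_n\|\le f(x_0)-\min f$. By Theorem 3.1, $x_n\to\bar x$ strongly. If $\nabla f(\bar x)\ne0$, then $t_n\|d_n\|$ would stay away from zero, which contradicts $x_{n+1}-x_n\to0$. ∎

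**Proposition 3.6.** *Let $T:H\to H$ be monotone and differentiable, with a locally Lipschitz derivative and a zero. Let $r>0$ and $Tx_0\ne0$. Then the solution of*

$$\dot x=-\Big(T'(x)+\frac{\|Tx\|}{r}I\Big)^{-1}Tx,\qquad x(0)=x_0,$$

*exists for all $t\ge0$ and converges strongly to a zero of $T$.*

*Proof.* Put $v=Tx$ and $s=\|v\|$. Since $T'(x)$ is monotone, the vector field is well defined, locally Lipschitz, and of norm at most $r$ outside the zero set of $T$. Along a solution,

$$\dot v+(s/r)\dot x=-v,\qquad\langle\dot v,\dot x\rangle\ge0.$$

Taking the inner product of the equation with $\dot v$ gives $\|\dot v\|^2\le-\langle v,\dot v\rangle$, and hence $-s\le\dot s\le0$. Thus $s(t)\ge s(0)\exp(-t)$, and the solution is global.

For $u=x+r\hat v$, differentiation gives

$$\dot u=-\sigma\hat v,\qquad\sigma=r(1+\dot s/s)\ge0.$$

By (2.2), $\frac{d}{dt}\|u-z\|^2\le-2r\sigma$ for every zero $z$. Hence $\int_0^\infty\sigma\,dt<\infty$, so $u(t)$ converges strongly. By (2.1), so does $x(t)$. Finally,

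$$s(t)=s(0)\exp\Big(-t+\frac1r\int_0^t\sigma(\tau)\,d\tau\Big)\to0,$$

so the limit is a zero of $T$. ∎
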